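# A conditional superlinear lower bound for minimal cost-reliability ratio spanning trees and related problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimal cost-reliability ratio spanning tree problem asks for a spanning tree whose total cost, divided by the product of its edge reliabilities, is smallest. The corresponding problem for a ratio of two sums can be solved in near-linear time. We show that the cost-reliability problem cannot be solved in $O(q^{1.025})$ time, where $q$ is the number of edges, under either of two assumptions. One is the Orthogonal Vectors conjecture. The other is that satisfiability of branching programs cannot be decided exponentially faster than by exhaustive search. The bound holds for simple graphs of maximum degree three with $O(\log q)$-bit data. Under either assumption it also holds for minimum product, mean-risk, maximum norm and maximum sum-plus-product spanning trees.

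*Keywords:* Combinatorial algorithms; Conditional lower bounds; Parametric optimization; Spanning trees

## 1. Introduction and notation

The minimal cost-reliability ratio spanning tree (MCRRST) problem goes back to Chandrasekaran, Aneja and Nair [5]. Chandrasekaran and Tamir [6] solved it in polynomial time, and Hassin and Tamir [14] in strongly polynomial time. For a graph with $p$ vertices and $q$ edges, Chang and Hsu [7] lowered the bound from $O(q^4)$ to $O(q^3)$. If logarithms are available at unit cost, the parametric algorithm of [12] takes $O(qp\log p)$ time. It is natural to ask whether this progress can end in a near-linear algorithm, as it did for the ratio of two sums [16]. In this paper we give a conditional negative answer. To our knowledge it is the first superlinear lower bound for the problem.

We now fix the notation. Each edge $e$ of a connected graph has a rational cost $a_e\ge 0$ and a rational reliability $0<b_e\le 1$. For a spanning tree $T$, put $c(T)=\sum_{e\in T}a_e$ and $r(T)=\prod_{e\in T}b_e$. The MCRRST problem is to find a tree minimizing $c(T)/r(T)$. We write MST for minimum spanning tree. Running times refer to the word RAM.

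We prove that there is no $O(q^{1.025})$ algorithm if at least one of the following statements is true.

**(OV)** For no $\varepsilon>0$ can one decide in time $N^{2-\varepsilon}D^{O(1)}$ whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list.

**(BP)** For no $\varepsilon>0$ can one decide in time $2^{(1-\varepsilon)n}s^{O(1)}$ whether a deterministic branching program with $n$ variables and $s$ nodes accepts some input.

Statement (OV) is the Orthogonal Vectors conjecture in moderate dimension [13, 17]. Assumptions like (BP) were proposed in [1]. If (BP) fails, satisfiability of arbitrary polynomial-size Boolean formulas can be decided in time $O((2-\varepsilon)^n)$ for some $\varepsilon>0$. We do not use the Strong Exponential Time, 3SUM or APSP hypotheses, whose refutations were announced in 2026 (see [2, 3]). To our knowledge (OV) and (BP) remain open.

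## 2. Previous work

Give each edge a weight that is an affine function of a parameter $\lambda$. The MST weight is then a concave piecewise linear function of $\lambda$. An optimal cost-reliability tree is an MST for the weights $\lambda a_e-\log b_e$ at some $\lambda$, so it can be found by visiting all the pieces. The method of [7, 14] instead lists candidates for the trees that no single edge swap improves.

Dey [9] proved that there are $O(qp^{1/3})$ pieces. For general matroids the corresponding bound is attained by a grid of lines [10]. For graphs, the best published lower bound that we know is Eppstein's $\Omega(q\log p)$ [11]. Counting pieces does not by itself give a time bound, since some objectives can be optimized without listing them [4, 16]. We need a graph with many pieces, each of which performs a useful computation.

We take our starting point from Eppstein [11]. He replaces every edge by a triangle, so that the earlier instance reappears in three intervals of $\lambda$. His packing argument for dense graphs also reconnects subdivided edges in different ways for different intervals. Our replacement obtains six copies of the earlier instance from five times as many edge types.

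The computation that we embed is the following.

**Forest pair problem.** Given two lists of $N$ forests, each forest having exactly $k$ edges on the vertex set $\{0,\dots,2k\}$, decide whether some forest of the first list and some forest of the second have a connected union.

The next lemma combines two known ideas: splitting the variables in half [1, 17], and expressing a deterministic computation as connectivity in a forest [8].

**Lemma 1.** *If the forest pair problem can be solved in $O(k^3N^{1.9995})$ time, then orthogonal vectors can be solved in $O(D^3N^{1.9995})$ time and branching program satisfiability in $O(s^32^{0.99975n})$ time.*

**Proof.** Take a branching program with $s$ nodes whose variables are divided between two sides. Let its accepting sink be vertex $0$. Give each query node to the side that owns its variable. Give the rejecting sink to the first side, and let it point to a new vertex. Give this new vertex to the second side, and let it point to the start node. Add vertices pointing to $0$ until both sides own the same number $k\le s$ of vertices.

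An assignment to the variables of one side selects one outgoing arc at each of its $k$ vertices. Since outdegrees are at most one, any cycle of selected arcs is directed. A directed cycle must use the arcs into and out of the new vertex, which belong to different sides. Hence each assignment gives a forest with $k$ edges. The union of two such forests is connected exactly when the start node leads to $0$.

For satisfiability, divide the variables equally and list all assignments on each side. For orthogonal vectors, use a program with $O(D)$ nodes that tests orthogonality. ∎

## 3. Our reduction

Most of the work concerns the following *quadratic tree problem*. Each edge has two integers $\alpha_e,\beta_e$. With $A(T)=\sum_{e\in T}\alpha_e$ and $B(T)=\sum_{e\in T}\beta_e$, minimize $B(T)-A(T)^2$ over spanning trees. We allow multigraphs until Section 3.3.

### 3.1. Using an edge twice

Observe that translating a line of slope $m$ horizontally by $t$ is the same as translating it vertically by $-mt$. A graph containing many vertical translates of each weight function therefore already contains most of the weights needed to repeat its behaviour at a later value of $\lambda$. Those edges only have to be reconnected.

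An *indexed graph of scale $R$* is a connected rooted multigraph, with loops allowed, in which each edge has its own label $(\tau,y)$. We call $\tau$ the *type* and the integer $y$ the *index*. The weight of the edge is
$$w_e(\lambda)=m_\tau\lambda+d_\tau+y,$$
where $m_\tau$ and $d_\tau$ are integers. We require:

(a) $|m_\tau|\le R$ and $|d_\tau|\le R^2$ for every type.

(b) Each end of an edge of index $y$ is joined to the root by a path whose edges have indices at most $y+R^2$.

Define six parameter values and six lines as follows.

| $j$ | $\theta_j$ | $\ell_j(\lambda)$ |
|---|---|---|
| 1 | $-15R$ | $0$ |
| 2 | $-11R$ | $7R(\lambda+13R)$ |
| 3 | $-7R$ | $7R(2\lambda+22R)$ |
| 4 | $7R$ | $7R(22R-2\lambda)$ |
| 5 | $11R$ | $7R(13R-\lambda)$ |
| 6 | $15R$ | $0$ |

Algorithm 1 turns an indexed graph $G$ of scale $R$ into a graph $G'$ with the same root.

**Algorithm 1**

*Step 1.* Replace each edge $e$ by two paths of length three between its ends, with new inner vertices. The *early path* has edges $e^2,e^1,e^3$, in this order. The *late path* has edges $e^5,e^6,e^4$. Give $e^j$ the weight $w_e(\lambda-\theta_j)+\ell_j(\lambda)$.

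*Step 2.* If $e$ has label $(\tau,y)$, give $e^j$ the label $((\tau,j),y)$ for $j\le5$. Give $e^6$ the label $((\tau,1),\,y-30Rm_\tau)$.

*Step 3.* Whenever two edges $e^6$ and $f^1$ have the same label, identify them and identify their ends in pairs.

The label of $e^6$ agrees with its weight, because
$$m_\tau(\lambda-15R)+d_\tau+y=m_\tau(\lambda+15R)+d_\tau+(y-30Rm_\tau).$$
Thus $G'$ has five times as many types as $G$.

**Theorem 1.** *The graph $G'$ is an indexed graph of scale $16R$. For each $j\in\{1,\dots,6\}$ there is an edge set $K_j$, containing no edge $e^j$, such that for $|t|\le R$ the MSTs of $G'$ at $\theta_j+t$ are exactly the sets*
$$K_j\cup\{e^j:e\in T\},$$
*where $T$ is an MST of $G$ at $t$. The set $K_j$ depends only on the labels and slopes of $G$, and not on its incidences.*

**Proof.** The new slopes have absolute value at most $15R$, and the new values $d_\tau$ at most $(154+15+1)R^2$. This proves (a).

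Let $e$ have index $y$. Its ends are joined to the root by early paths with indices at most $y+R^2$. Each inner vertex of its two paths is joined to an end of $e$ by an edge of index $y$. Every $e^j$ has index at least $y-30R^2$. This proves (b).

Now let $\lambda=\theta_j+t$ with $j\le3$. We use two estimates for an edge $e$ of index $y$.

(i) For $i\le 3$ with $i\ne j$, the table gives $\ell_j(\lambda)-\ell_i(\lambda)\ge7R^2|i-j|$, whereas
$$|w_e(\lambda-\theta_j)-w_e(\lambda-\theta_i)|\le4R^2|i-j|.$$
So $e^j$ is strictly the heaviest edge of the early path. Its weight is
$$w_e(t)+\ell_j(\lambda)\le y+\ell_j(\lambda)+2R^2.$$

(ii) Since $-16R\le\lambda\le-6R$, we have
$$\ell_4(\lambda)-\ell_5(\lambda)\ge105R^2,\qquad \ell_5(\lambda)-\ell_j(\lambda)\ge63R^2,\qquad \ell_5(\lambda)\ge\ell_6(\lambda).$$
The three terms $w_e(\lambda-\theta_i)$ with $i\ge4$ differ by at most $8R^2$. So $e^4$ is strictly the heaviest edge of the late path. For $i=4,5$ we also have $|\lambda-\theta_i|\le27R$, and hence $w_e(\lambda-\theta_i)\ge y-28R^2$. Therefore both $e^4$ and $e^5$ weigh at least $y+\ell_j(\lambda)+35R^2$.

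Suppose that $e^6$ was identified with $f^1$. Then $f$ has index at most $y+30R^2$, and every end of $e^4$ or $e^5$ lies on the early path of $e$ or of $f$. By (b) and (i), each such end is joined to the root by edges of weight at most $y+\ell_j(\lambda)+33R^2$. By (ii), neither $e^4$ nor $e^5$ belongs to an MST.

Suppose instead that $e^6$ was not identified. The two paths of $e$ then contain a cycle on which $e^4$ is strictly heaviest. So $e^4$ belongs to no MST.

Delete all these edges. What remains is the subdivision of $G$ formed by the early paths, together with a pendant path $e^5,e^6$ for each unidentified $e^6$. A spanning tree contains the pendant paths and omits at most one edge from each early path. By (i), an MST can omit only $e^j$. The early paths that it contains in full correspond to a spanning tree of $G$. Since $e^j$ has weight $w_e(t)+\ell_j(\lambda)$, the claim follows, with $K_j$ consisting of the pendant paths and the two lighter edges of every early path.

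The table is symmetric under $\lambda\mapsto-\lambda$, $j\mapsto7-j$. For $j\ge4$ the same argument therefore applies with early and late paths interchanged. ∎

Fix $h,k\ge1$ and put $Y=15\cdot256^h$. Let $H$ have vertices $0,\dots,2k$, with one *red* and one *blue* edge between every two vertices. Let $G_0$ consist of $Y$ copies of $H$, numbered $y=0,\dots,Y-1$, that share only the root $0$. In copy $y$, the edge $\tau$ of $H$ has label $(\tau,y)$. Its weight is $\lambda+y$ if it is red and $y$ if it is blue.

Let $\bar G_0$ have the same labelled and weighted edges, but with every edge a loop at the root. Both graphs have scale $1$. Applying Algorithm 1 to each of them $h$ times gives graphs $G_h$ and $\bar G_h$ with the same labelled and weighted edges.

The types are now pairs $(\tau,\omega)$ with $\omega\in\{1,\dots,5\}^h$. An index changes in total by at most $30\sum_{i<h}256^i<Y$. Hence each graph has at most
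$$3Y\cdot5^h\cdot2k(2k+1)=O(k^2\,1280^h)\tag{1}$$
edges.

For a word $x\in\{1,\dots,6\}^h$ we use the following notation.

- $e^x$ is the edge obtained from an edge $e$ of $G_0$ by taking the superscripts $x_1,\dots,x_h$ in turn.
- $t_x=\sum_i\theta_{x_i}$, where the $i$th term is taken at scale $16^{i-1}$.
- $\bar x$ is $x$ with each $6$ replaced by $1$.
- $\Delta_x=30\sum_{i:\,x_i=6}16^{i-1}$.

**Corollary 1.** *For each $x$ there are an edge set $K_x$, an affine function $L_x$ and an integer $\delta_x$ with $|\delta_x|<Y$ such that the following hold.*

1. *The MSTs of $G_h$ at $t_x$ are exactly the disjoint unions $K_x\cup\{e^x:e\in T\}$, where $T$ is any spanning tree of $G_0$. The only MST of $\bar G_h$ at $t_x$ is $K_x$.*
2. *The edge $e^x$ has weight $w_e(\lambda-t_x)+L_x(\lambda)$.*
3. *If $e$ has label $(\tau,y)$, then $e^x$ has type $(\tau,\bar x)$. Its index is $y+\delta_x$ if $\tau$ is red, and $y+\delta_x+\Delta_x$ if $\tau$ is blue.*

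**Proof.** The sum of the first $i$ terms of $t_x$ has absolute value less than $16^i$, so Theorem 1 applies at every stage. At $\lambda=0$ every spanning tree of $G_0$ is minimum, and the only spanning tree of $\bar G_0$ is empty. This gives part 1. Part 2 follows from Step 1.

At each stage the images of the red edges have a common slope, which is one more than the common slope of the images of the blue edges. A stage with $x_i=6$ subtracts $30\cdot16^{i-1}$ times the slope from the index. Other stages leave the index unchanged. This gives part 3. ∎

### 3.2. Testing all pairs of forests

Suppose that we are given forests $U_0,\dots,U_{Y-1}$ and forests $W_z$ for $z\in\{1,\dots,6\}^h$, each with $k$ edges on $\{0,\dots,2k\}$. We store them as small changes in the edge weights.

For $\omega\in\{1,\dots,5\}^h$ and an integer $v$, obtain $z(\omega,v)$ from $\omega$ by changing each letter $\omega_i=1$ to $6$ if $\lfloor v/(30\cdot16^{i-1})\rfloor$ is odd. Write $[\tau\notin U]$ for $0$ if the ends of $\tau$ are adjacent in $U$, and for $1$ otherwise. For an edge $e$ with label $((\tau,\omega),v)$, define
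$$\eta_e=\begin{cases}-2v+[\tau\notin U_{v\bmod Y}]&\text{if $\tau$ is red,}\\ [\tau\notin W_{z(\omega,v)}]&\text{if $\tau$ is blue.}\end{cases}$$
In view of Corollary 1, we say that *copy $y$ carries at $x$* the pair
$$U_{(y+\delta_x)\bmod Y},\qquad W_{z(\bar x,\;y+\delta_x+\Delta_x)}.$$

**Lemma 2.** *Every pair $(U_u,W_z)$ is carried by some copy at some $x$.*

**Proof.** Let $\omega=\bar z$ and $X=\{x:\bar x=\omega\}$. For each $x\in X$ some copy $y$ satisfies $y+\delta_x\equiv u\pmod Y$. Since $60\cdot16^{i-1}$ divides $Y$ for all $i\le h$, this copy carries $U_u$ and $W_{z(\omega,u+\Delta_x)}$.

Let $x,x'\in X$ first differ in position $i$. Then $\Delta_x-\Delta_{x'}$ is an odd multiple of $30\cdot16^{i-1}$, so $z(\omega,u+\Delta_x)$ and $z(\omega,u+\Delta_{x'})$ differ in position $i$. Thus $x\mapsto z(\omega,u+\Delta_x)$ is a permutation of $X$, and it takes the value $z$. ∎

Fix $x$, and let copy $y$ carry the pair $U,W$. Let $\kappa_y$ be the number of components of $U\cup W$. Let $f_y(\xi)$ be the MST weight of $H$ when red edges weigh $\xi+[\tau\notin U]$ and blue edges weigh $[\tau\notin W]$. Put
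$$\Lambda(s)=k(2Y-1)(s-Y+1),\qquad \Phi_x(s)=\sum_{y=0}^{Y-1}f_y(s-2y)+\frac k2s^2-\Lambda(s).$$

**Lemma 3.** *We have $\Phi_x(s)\ge0$ for all real $s$. Equality holds exactly when $s=2y$ for a copy $y$ with $\kappa_y=1$.*

**Proof.** Apply the greedy algorithm to $H$.

- If $\xi\le-1$, it can take $k$ red edges of weight $\xi$ and $k$ of weight $\xi+1$. So $f_y(\xi)=k(2\xi+1)$.
- If $\xi\ge1$, it can take $k$ blue edges of weight $0$ and $k$ of weight $1$. So $f_y(\xi)=k$.
- If $-1\le\xi\le0$, it takes $k$ edges of weight $\xi$, then $k+1-\kappa_y$ of weight $0$, then $\kappa_y-1$ of weight $\xi+1$.
- If $0\le\xi\le1$, it takes $k$ edges of weight $0$, then $k+1-\kappa_y$ of weight $\xi$, then $\kappa_y-1$ of weight $1$.

In the last two cases $f_y(\xi)=k\xi+(\kappa_y-1)(1-|\xi|)$.

Let $s=2y+\xi$ with $0\le y<Y$ and $|\xi|\le1$. Each copy $y'<y$ contributes $k$, and each copy $y'>y$ contributes $k(2s-4y'+1)$. Summing gives
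$$\Phi_x(s)=\frac k2\xi^2+(\kappa_y-1)(1-|\xi|).$$
If $s$ lies at distance $\zeta$ outside $[-1,2Y-1]$, the same summation gives $\Phi_x(s)=k(1+\zeta^2)/2$. The lemma follows. ∎

Algorithm 2 builds a single instance that contains all the functions $\Phi_x$. The graph $\bar G_h$ serves to cancel the values $\eta_e$ on $K_x$. We write $w(K;\lambda)=\sum_{e\in K}w_e(\lambda)$.

**Algorithm 2**

*Step 1.* Construct $G_h$, $\bar G_h$ and $\eta$. Let $S$ be the sum of the absolute slopes, and $S'$ the sum of the values $|\eta_e|$, over the edges of both graphs. Put
$$\Gamma=2S+2kY,\qquad Q=2\bigl(S(2\Gamma+2Y)+S'+1\bigr).$$

*Step 2.* Give each edge of $G_h$ the weight $Qw_e(\lambda/Q)+\eta_e$, and each edge of $\bar G_h$ the weight $Qw_e(\lambda/Q)-\eta_e$. Identify the two roots and call the resulting graph $J$.

*Step 3.* For each $x$, compute $\lambda_x=Qt_x+2\delta_x$ and the affine function
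$$E_x(\lambda)=2Q\,w(K_x;\lambda/Q)+2kQ\sum_{y=0}^{Y-1}\bigl(y+L_x(\lambda/Q)\bigr).$$

*Step 4.* Add one vertex, joined to the root by $6^h$ parallel edges. The edge for $x$ has the affine weight
$$P_x(\lambda)=-E_x(\lambda)-\Lambda(\lambda-\lambda_x)+\frac k2\bigl((\lambda-\lambda_x)^2-\lambda^2\bigr).$$

*Step 5.* Write each edge weight as $\alpha_e\lambda+\beta_e/(2k)$, and output the integers $\alpha_e,\beta_e$.

**Theorem 2.** *In the instance produced by Algorithm 2, the minimum of $B(T)-A(T)^2$ is $0$ if some $U_u\cup W_z$ is connected, and is positive otherwise.*

**Proof.** Let $F(\lambda)$ be the MST weight of $J$, and put
$$\Psi_x(s)=F(\lambda_x+s)-E_x(\lambda_x+s)-\Lambda(s)+\frac k2s^2.$$
Since $\min_\lambda(A\lambda+k\lambda^2/2)=-A^2/(2k)$, we have
$$\min_T\bigl(B(T)-A(T)^2\bigr)=2k\min_{\lambda,x}\Bigl(F(\lambda)+P_x(\lambda)+\frac k2\lambda^2\Bigr)=2k\min_{x,s}\Psi_x(s).\tag{2}$$

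First let $|s|\le2\Gamma$ and $\lambda=\lambda_x+s$. Then $|\lambda-Qt_x|\le2\Gamma+2Y$. The weight of any spanning tree of $J$ at $\lambda$ therefore differs by less than $Q/2$ from $Q$ times its original weight at $t_x$. That original weight is an integer. Hence every MST of $J$ at $\lambda$ consists of two trees described in Corollary 1.

Both trees contain $K_x$, so the values $\eta_e$ on $K_x$ cancel. For an edge $e$ in copy $y$, parts 2 and 3 of Corollary 1 show that the weight of $e^x$ in $J$ is $Q(y+L_x(\lambda/Q))$ plus
$$(s-2y)+[\tau\notin U]\ \text{ if $e$ is red},\qquad [\tau\notin W]\ \text{ if $e$ is blue},$$
where $U,W$ is the pair carried by the copy. Each copy contributes $2k$ edges, which may form any spanning tree of $H$. Thus
$$F(\lambda)=E_x(\lambda)+\sum_yf_y(s-2y),$$
and so $\Psi_x(s)=\Phi_x(s)$.

Next let $|s|>2\Gamma$. Every slope of $F$ has absolute value at most $S$. So does the slope of $E_x$, because it is the slope of a spanning tree of $J$, obtained by using only blue edges in each copy. The slope of $\Lambda$ is at most $2kY$. Hence
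$$\Psi_x(s)\ge\Psi_x(0)+\frac k2s^2-\Gamma|s|>\Psi_x(0)=\Phi_x(0)\ge0.$$

All zeros of $\Phi_x$ lie in $[0,2Y]\subseteq[-2\Gamma,2\Gamma]$. The theorem now follows from (2) and Lemmas 2 and 3. ∎

By (1), the instance has $q=O(k^2\,1280^h)$ edges, and all its integers are bounded by a fixed polynomial in $q$. Steps 1, 2, 4 and 5 take $O(hq)$ time.

For Step 3, first compute the size and weight function of each of the $6h$ sets $K_j$ supplied by Theorem 1. If $x=x'j$, then $K_x=K_j\cup\{e^j:e\in K_{x'}\}$, and so
$$w(K_x;\lambda)=w(K_j;\lambda)+w(K_{x'};\lambda-\theta_j)+|K_{x'}|\,\ell_j(\lambda).$$
Thus $E_x$, like $t_x$ and $\delta_x$, takes $O(h)$ further operations for each $x$. Algorithm 2 therefore runs in $O(hq)$ time. It tests $6^hY=15\cdot1536^h$ pairs of forests.

### 3.3. The cost-reliability ratio

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that an algorithm finds, in $O(q^{1.025})$ time, a spanning tree whose cost-reliability ratio is within a factor $1+q^{-C}$ of the minimum. It need only do so for simple graphs of maximum degree three whose data have numerators and denominators at most $q^C$. Then the forest pair problem can be solved in $O(k^3N^{1.9995})$ time, and both (OV) and (BP) are false.*

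**Proof.** Take an instance produced by Algorithm 2. It has no loops. Replace every vertex by a path with one vertex for each incident edge. The graph becomes simple, has maximum degree three, and has at most three times as many edges.

Give the path edges $\alpha_e=0$ and $\beta_e=-\Omega$, where
$$\Omega=1+2\sum|\beta_e|+2\Bigl(\sum|\alpha_e|\Bigr)^2$$
and the sums are over the old edges. Every optimal tree contains all the path edges. So the optimum changes by a known constant.

For the new instance, let $M=p+\sum_e(|\alpha_e|+|\beta_e|)$ and $\varepsilon=M^{-4}$. Set
$$a_e=\frac1{p-1}+\varepsilon\alpha_e,\qquad b_e=\frac1{2-2\varepsilon\alpha_e+\varepsilon^2(\alpha_e^2+\beta_e)}.$$
These are positive costs and valid reliabilities, with numerators and denominators polynomial in $q$. Taylor's formula gives, with absolute implied constants,
$$\ln c(T)=\varepsilon A(T)-\tfrac12\varepsilon^2A(T)^2+O(\varepsilon^3M^3),$$
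$$-\ln r(T)=(p-1)\ln2-\varepsilon A(T)+\tfrac12\varepsilon^2B(T)+O(\varepsilon^3M^3).$$
Consequently
$$\ln\frac{c(T)}{r(T)}=(p-1)\ln2+\tfrac12\varepsilon^2\bigl(B(T)-A(T)^2\bigr)+O(\varepsilon^2/M).$$
For large instances the error is less than $\varepsilon^2/8$. Since $B(T)-A(T)^2$ is an integer, every tree whose ratio is within a factor $1+\varepsilon^2/4$ of the minimum solves the quadratic tree problem. For a suitable $C$, the assumed algorithm finds such a tree.

Now take two lists of $N$ forests, with $N$ large. Choose the largest $h$ with $Y\le N$. Divide the first list into at most $256$ groups of size $Y$, and the second into $\lceil N/6^h\rceil$ groups of size $6^h$, repeating forests to fill the last groups. By Theorem 2, one run of the algorithm settles each pair of groups. Since $1280^{1.025}/6<255.2<256^{0.9995}$, the total time is
$$O\Bigl(\frac N{6^h}\bigl(k^2\,1280^h\bigr)^{1.025}\Bigr)=O(k^3N^{1.9995}).$$
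Lemma 1 completes the proof. ∎

### 3.4. Related problems

The last step used only the curvature of the objective. Let each edge have two numbers, with sums $X(T)$ and $Z(T)$ over a tree $T$.

**Corollary 2.** *Assume (OV) or (BP). Let $g$ be three times continuously differentiable near a rational point $P\in\mathbb R^2$. Suppose that rational vectors $u,v$ satisfy*
$$\nabla g(P)\cdot u=0,\qquad \nabla g(P)\cdot v=-\tfrac12u^{\mathsf T}\nabla^2g(P)\,u>0.$$
*Then no $O(q^{1.025})$ algorithm finds a spanning tree minimizing $g(X(T),Z(T))$, even on simple graphs of maximum degree three with $O(\log q)$-bit data.*

**Proof.** In the proof of Theorem 3, give edge $e$ the pair $P/(p-1)+\varepsilon\alpha_eu+\varepsilon^2\beta_ev$. With $\gamma=\nabla g(P)\cdot v$, Taylor's formula gives
$$g(X(T),Z(T))=g(P)+\gamma\varepsilon^2\bigl(B(T)-A(T)^2\bigr)+O(\varepsilon^2/M).$$
The rest of the proof is unchanged. ∎

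The corollary applies to the following problems.

| Problem | $g$ | $P$ | $u$ | $v$ |
|---|---|---|---|---|
| Minimum product | $XZ$ | $(1,1)$ | $(1,-1)$ | $(1,0)$ |
| Mean-risk [15] | $X+\sqrt Z$ | $(1,1)$ | $(1,-2)$ | $(\frac12,0)$ |
| Maximum norm [7, 14] | $-X^2-Z^2$ | $(1,1)$ | $(1,-1)$ | $(-1,0)$ |
| Maximum $\sum a_e+\prod b_e$ with $b_e>0$ [7, 14] | $-X-e^Z$ | $(1,0)$ | $(1,-1)$ | $(-\frac12,0)$ |

In the last row, an edge whose second number is $z$ receives the rational factor $b_e=1+z+z^2/2$ in place of $e^z$. The additional error is again $O(\varepsilon^2/M)$. The curvature condition fails for $X/Z$, whose level curves are straight and which can be minimized in near-linear time [16].

The construction also has an unconditional consequence. Take $k=1$, with all the unions connected. By the proof of Theorem 2, the MST weight of the output graph is at least $-\lambda^2/2$, with equality at the $6^hY$ distinct points $\lambda_x+2y$. A line can touch this parabola only once without crossing it. So the MST weight has $\Omega(q^{1.025})$ linear pieces, and any method that lists them needs that much time.

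We do not claim that the exponent $1.025$ is best possible. The exact complexity of the MCRRST problem remains open.
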